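# Exact Order Recovery by the Mixture NPMLE for Near-Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The NPMLE of a Gaussian location mixture is known to have a diverging number of atoms under every fixed finite mixture. We show that an arbitrarily small change of kernel can remove all of the extra atoms. In every dimension there is a positive real-analytic kernel, arbitrarily close to the Gaussian in total variation, with the following property: under every finite mixture of that kernel, the unpenalized NPMLE has exactly the true number of atoms with probability tending to one. For a $C^\infty$ kernel that is allowed to vanish, the count is almost surely correct for all large $n$. On the line, finite Fisher information rules out such examples: almost surely, there are infinitely many $n$ at which every NPMLE has an extra atom. The raised cosine kernel shows that a second extra atom cannot be guaranteed.

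## 1 Introduction

A location mixture with kernel $f$ and mixing distribution $G$ has density $p_G(x)=\int f(x-\theta)\,dG(\theta)$. The nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz [KW56] selects $G$ with no restriction on the number or location of its atoms. An additional atom costs nothing in this optimization, so one expects the fit to have more atoms than the truth. Likelihood estimators of the number of components therefore include a penalty [Ler92, Ker00, GvH13].

The manuscript [Ano26] confirms this expectation in a strong form for the Gaussian kernel on $\mathbb R^d$. Under any fixed finite mixture, every NPMLE has at least $c(\log n)^{d/2}/\log\log n$ atoms with probability tending to one. It also proves divergence for Poisson mixtures, which suggests that the phenomenon may be a general property of maximum likelihood.

We ask how much of this conclusion survives a change of kernel. For kernels that are only assumed positive, analytic and close to the Gaussian, nothing survives: the NPMLE can be a consistent estimator of the number of components. For kernels on the line with finite Fisher information, one extra atom is forced infinitely often, and in general no more than one.

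### Preliminaries and notation

A *kernel* is a continuous probability density $f$ on $\mathbb R^d$ that tends to zero at infinity. The observations $X_1,X_2,\dots$ are i.i.d. with density $p_0=p_{G_0}$ and law $P_0$. The same kernel always generates and fits the data. An NPMLE is a maximizer of

$$L_n(G)=\sum_{i=1}^n\log\frac{p_G(X_i)}{p_0(X_i)}$$

over all probability measures on $\mathbb R^d$. One exists because subprobability measures are vaguely compact and adding mass improves the likelihood. We write $S_n$ for the smallest support size of an NPMLE.

The standard Gaussian density is $\phi_d$, and $e_1$ is the first coordinate vector. The symbol $|A|$ denotes cardinality for a finite set and volume for a region. We write $P_0u=\int u\,dP_0$ and $\mathbb G_nu=n^{-1/2}\sum_{i\le n}\{u(X_i)-P_0u\}$. Constants $c,C$ may depend on $f$, $d$ and $G_0$, and may vary between occurrences.

### Kernels near the Gaussian

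The main result is a pair of examples. Each kernel is chosen once and works for every mixing distribution.

**Theorem 1.1.** *Fix $d\ge1$ and $\varepsilon\in(0,1)$.*

*(a) There is a $C^\infty$ kernel $f\le(1+\varepsilon)\phi_d$ such that, for every finitely supported $G_0$, almost surely for all large $n$, the NPMLE is unique and has exactly $|\operatorname{supp}(G_0)|$ atoms.*

*(b) There is a strictly positive, real-analytic kernel $f\le(1+\varepsilon)\phi_d$ such that, for every finitely supported $G_0$,*

$$\mathbb P\{\text{the NPMLE is unique and has exactly }|\operatorname{supp}(G_0)|\text{ atoms}\}\to1.$$

*For both kernels, $S_n\to\infty$ almost surely if $G_0$ has infinite support.*

The bound $f\le(1+\varepsilon)\phi_d$ puts $f$ within total variation distance $\varepsilon$ of $\phi_d$. The estimator uses no penalty, no bound on the atoms and no knowledge of their separation. The kernels are artificial, and we make no claim about moderate sample sizes.

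The construction replaces the far Gaussian tail by a sequence of layers, each a fine lattice of almost flat, slightly concave bumps. Shifting the kernel by more than the width of a bump moves the observations of that layer into the gaps. The scales are arranged so that this loss exceeds every possible gain from the other layers. This confines each fitted atom to a small convex set. There, the curvature of the finest occupied layer makes the gradient of the likelihood strictly concave in the location, so the set carries a single atom.

The argument of [Ano26] gains likelihood by perturbing a component that is exposed in the tail. Our layers expose every component, and exposure now works against additional atoms.

### Kernels with finite Fisher information

A kernel on $\mathbb R$ has *finite Fisher information* if $\sqrt f$ is locally absolutely continuous with derivative in $L^2$. The next theorem shows that every one-dimensional example as above must violate this condition.

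**Theorem 1.2.** *Let $f$ be a kernel on $\mathbb R$ with finite Fisher information, and let $G_0$ have exactly $K<\infty$ support points. Then*

$$\limsup_{n\to\infty}\mathbb P\{S_n\ge K+1\}>0,\qquad \mathbb P\{S_n\ge K+1\text{ infinitely often}\}=1.$$

No second derivative, positivity or tail condition is assumed. The proof splits each true atom into three nearby atoms. Without a second derivative, the resulting likelihood ratio need not be asymptotically Gaussian. We show that, at suitable splitting distances, either it is, or it has upward jumps that occur often enough to beat every $K$-atomic fit.

In this generality $K+1$ cannot be replaced by $K+2$, even for a log-concave kernel. This follows by taking $K=1$ in the next result.

**Theorem 1.3.** *Let $f(x)=\cos^2(\pi x/2)\mathbf 1_{\{|x|\le1\}}$, which has finite Fisher information. If $G_0$ has $K$ atoms at mutual distance at least $4$, then $S_n\le2K$ almost surely for every $n$.*

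### Related literature

The closest work is [Ano26], whose comparison of restricted and unrestricted likelihoods we also use for Theorem 1.2. The divergence of the likelihood ratio behind it goes back to Hartigan [Har85]. For the Gaussian kernel on the line, Polyanskiy and Wu [PW20] bound the support by $O_{\mathbb P}(\log n)$ under subgaussian data. When Gaussian means are constrained to a known cube and the truth is finite, Han, Shen and Wu [HSW26] prove that the support size is bounded in probability, using the parametric rate of Zhang and Volgushev [ZV26]. Theorem 1.1 gives, for a perturbed kernel, the exact count with no constraint on the means. Xiong, Ju and Rao [XJR26] locate the atoms for the Laplace kernel.

In order estimation, Leroux [Ler92] showed that penalized likelihood does not asymptotically underestimate the order, and Keribin [Ker00] proved consistency. Gassiat and van Handel [GvH13, Proposition 3.6] showed that the minimal strongly consistent penalty has order $\log\log n$. They assume a bounded parameter set and a positive $C^3$ kernel satisfying moment conditions on its likelihood ratios and their first three derivatives. Theorem 1.1(a) shows that, without such conditions, a smooth kernel may need no penalty at all. Theorem 1.2 shows that, on the line, finite Fisher information alone makes the unpenalized estimator inconsistent.

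That sharp edges in a density determine its location unusually well is classical [IH81]. So is the use of atom splitting to detect overdispersion [Lin95].

## 2 Optimality and Consistency Tools

This section records the standard facts shared by the proofs. The first turns the counting of atoms into a question about the maxima of one function. The second provides a preliminary localization.

### 2.1 The Gradient Function

For $G$ with positive fitted values $p_G(X_i)$, put

$$D_G(\theta)=\sum_{i=1}^n\frac{f(X_i-\theta)}{p_G(X_i)}.$$

**Lemma 2.1** (Lindsay [Lin83]). *Let $\Theta\subset\mathbb R^d$ be closed. A probability measure $G$ on $\Theta$ with positive fitted values maximizes $L_n$ among probability measures on $\Theta$ if and only if $D_G\le n$ on $\Theta$. In that case, all maximizers have the same fitted values and are supported in $\{D_G=n\}$.*

### 2.2 Consistency

We use the following uniform strong law [vdV98, Example 19.8]. If a class of functions has an integrable envelope and depends continuously, at each point, on an index in a compact metric space, then its empirical means converge uniformly almost surely. The next lemma is a version of Pfanzagl's argument [Pfa88].

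**Lemma 2.2.** *Almost surely, the following holds. Suppose that, along a subsequence, $G_n$ maximizes $L_n$ among probability measures on a closed set containing $\operatorname{supp}(G_0)$. Suppose also that either $f\le C\phi_d$, or $G_0$ and all $G_n$ have at most $K$ support points. Then $G_n\to G_0$ weakly along that subsequence.*

*Proof.* Integrating $D_{G_n}\le n$ against $G_0$ gives

$$\frac1n\sum_{i=1}^n\frac{p_0(X_i)}{p_{G_n}(X_i)}\le1.\tag{2.1}$$

By Jensen's inequality, the empirical mean of $2p_{G_n}/(p_{G_n}+p_0)$ is at least one. Apply the uniform strong law over subprobability measures with the vague topology. Every vague limit point $G$ satisfies

$$\int\frac{2p_Gp_0}{p_G+p_0}\ge1\ge\int\frac{p_G+p_0}{2}.$$

Comparing harmonic and arithmetic means gives $p_G=p_0$. The Fourier transforms of $G$ and $G_0$ thus agree wherever $\widehat f\ne0$. If $f\le C\phi_d$, this set is dense because $\widehat f$ is analytic. In the other case both transforms are analytic and agree near zero. Either way, $G=G_0$. $\square$

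## 3 Exact Order Recovery

This section proves Theorem 1.1. After constructing the kernels, we maximize the likelihood over a small random neighborhood of $\operatorname{supp}(G_0)$. Proposition 3.3 shows that the resulting gradient function has one maximum near each true atom. Proposition 3.4 shows that it is below $n$ elsewhere. We refer to the two parts of the theorem as cases (a) and (b).

### 3.1 Construction of the Kernels

Fix a nondecreasing $C^\infty$ function $\sigma:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $e^{-1/s}$ for small $s>0$, equals one on $[1,\infty)$, and is concave on $\{\sigma\ge1/2\}$. For $j\ge2$, set

$$w_j=e^{-j^8},\qquad\tau_j=e^{-j^7},\qquad h_j=c_*e^{-j^5},$$

where $c_*\in(0,1]$ will normalize the kernel. Define

$$b_j(u)=(1-\tau_j|u|^2)\,\sigma\!\left(\frac{1-|u|^2}{\tau_j}\right).$$

This function takes values in $[0,1]$, is radially nonincreasing, and is positive exactly on the open unit ball. It satisfies

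$$
\begin{aligned}
&b_j\ge1-\tau_j &&\text{on }\{|u|^2\le1-\tau_j\},\\
&|\nabla^rb_j|\le C\tau_j^{-r} &&\text{for }r=1,2,\\
&\nabla^2b_j\preceq-\tau_j\mathrm{Id} &&\text{on }\{b_j\ge1/2\}.
\end{aligned}\tag{3.1}
$$

For the last line, $b_j\ge1/2$ implies that $\sigma\ge1/2$ and $\sigma''\le0$ at $(1-|u|^2)/\tau_j$. Differentiating then gives

$$\nabla^2b_j\preceq\{-2\tau_j\sigma-2(1-\tau_j)\sigma'/\tau_j+8\sigma'\}\mathrm{Id},$$

and we use $\tau_j\le1/5$.

The $j$th *layer* is

$$f_j(x)=h_j\sum_{z\in Z_j}b_j\!\left(\frac{x-z}{w_j}\right),\qquad Z_j=j^2e_1+\big(10w_{j-1}\mathbb Z^d\cap[-1/j,1/j]^d\big).$$

The set $U_j=\{f_j>0\}$ is a disjoint union of balls of radius $w_j$, all within distance $C/j$ of $j^2e_1$. The mass $m_j=\int f_j$ satisfies $m_j\asymp h_j|U_j|\asymp h_j\{w_j/(jw_{j-1})\}^d$. Hence, as $j\to\infty$,

$$\log\frac1{m_j}\sim8dj^7,\qquad\log\frac{m_j}{m_{j+1}}\sim56dj^6,\qquad\frac{w_j}{w_{j-1}}=o(\tau_j^7).\tag{3.2}$$

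In particular, any fixed positive power of $\tau_j$ is much smaller than $m_{j+1}/m_j$.

Both kernels have the form

$$f=f_0+\sum_{j\ge j_0}f_j.$$

Take $j_0$ so large that the sets $U_j$ are disjoint and $\sum_{j\ge j_0}f_j\le\varepsilon\phi_d/4$. This is possible because $\phi_d\ge ce^{-j^4}$ on $U_j$.

In case (a), take $c_*=1$ and $f_0=c_0\chi\phi_d$. Here $0\le\chi\le1$ is a smooth compactly supported cutoff with $\int\chi\phi_d\ge(1+\varepsilon/4)^{-1}$, and $c_0$ makes the total mass one. Call this kernel $f^{\mathrm a}$. It is $C^\infty$ and at most $(1+\varepsilon/2)\phi_d$.

In case (b), put

$$\gamma(x)=\exp\{-\exp(\exp|x|^{10})\},$$

and choose $\delta>0$ with $3\delta\gamma\le\varepsilon\phi_d/2$. Whitney's approximation theorem [Whi34, Lemma 6] states that a $C^2$ function on $\mathbb R^d$ can be approximated by a real-analytic function, together with its derivatives of order at most two, within any positive continuous pointwise tolerance. Apply it to $f^{\mathrm a}+2\delta\gamma$ with tolerance $\delta\gamma$. We obtain a real-analytic function $f^{\mathrm a}+e$ with $\delta\gamma\le e\le3\delta\gamma$. Normalize it to $f=c_*(f^{\mathrm a}+e)$. Then $0<f\le(1+\varepsilon)\phi_d$, and $f_0=c_*(c_0\chi\phi_d+e)\asymp\gamma$.

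In both cases $f_0$ is Lipschitz, and

$$0\le f_0\le C\gamma,\qquad\int\sup_{|a|\le1}|\nabla^rf_0(x-a)|\,dx<\infty\quad(r=1,2).\tag{3.3}$$

We write $f_{<j}=f_0+\sum_{j_0\le k<j}f_k$.

### 3.2 Occupancy of the Layers

Fix $G_0=\sum_{l=1}^K\pi_l\delta_{\mu_l}$ with distinct atoms and positive weights, and put $m_0=\int f_0$. Generate each observation by drawing a label $(l,j)$ with probability $\pi_lm_j$ and then sampling from $f_j(\cdot-\mu_l)/m_j$. Let $I_{l,j}$ be the set of $i\le n$ with label $(l,j)$.

The next lemma compares the effects of a shift of size $w_j$. Parts (i) and (ii) bound what the shift can gain. Parts (iii) and (iv) supply the observations that it loses.

**Lemma 3.1.** *Almost surely there is $J_0<\infty$ such that the following hold for all $j\ge J_0$, all $l$ and all $n$.*

*(i) For $r=1,2$,*

$$w_j^r\sum_{i=1}^n\frac{\sup_{|a|\le2w_j}|\nabla^rf_{<j}(X_i-\mu_l-a)|}{p_0(X_i)}\le nm_j\tau_j^2.$$

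*(ii) We have*

$$\sum_{k\ge j}\sum_{i\in I_{l,k}}\frac{h_k-f_k(X_i-\mu_l)}{p_0(X_i)}\le nm_j\tau_j^{1/2}.$$

*(iii) We have $|I_{l,j}|+1\ge nm_j/j^2$.*

*(iv) If $I_{l,j+1}$ is nonempty, so is $I_{l,j}$. If $I_{l,j+1}$ is empty, then $f_j(X_i-\mu_l)\ge(1-\tau_j)h_j$ for every $i\in I_{l,j}$.*

*Proof.* By Borel–Cantelli, it suffices to show that the probabilities of failure at some $n$ are summable in $j$. For nonnegative i.i.d. variables, Doob's inequality for reverse martingales gives

$$\mathbb P\Big\{\sup_n\frac1n\sum_{i\le n}Y_i>y\Big\}\le\frac{\mathbb EY_1}{y}.\tag{3.4}$$

In (i), taking expectations cancels the denominator. By (3.1) and (3.3), each summand, including the factor $w_j^r$, has mean at most

$$Cw_j+C\sum_{j_0\le k<j}m_k\Big(\frac{w_j}{\tau_kw_k}\Big)^r\le Cj\,\frac{m_{j-1}w_j}{\tau_jw_{j-1}}\le m_j\tau_j^5$$

for large $j$. We used (3.2), which shows that $w_j/(\tau_kw_k)\le1$ and that $m_k/w_k$ eventually increases to infinity. By (3.4), the failure probability is at most $\tau_j^3$ for each $r$.

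In (ii), one observation contributes a mean of at most

$$\sum_{k\ge j}\int_{U_k}(h_k-f_k)\le C\sum_{k\ge j}m_k\tau_k\le Cm_j\tau_j.$$

The failure probability is therefore $O(\tau_j^{1/2})$.

For (iii), let $T_r$ be the time of the $r$th observation with label $(l,j)$. The gaps between these times are i.i.d. with mean $1/(\pi_lm_j)$. By (3.4), outside an event of probability $1/(\pi_lj^2)$ we have $T_r\le rj^2/m_j$ for all $r$. Now use $n<T_{|I_{l,j}|+1}$.

The first assertion of (iv) fails only if label $(l,j+1)$ appears before label $(l,j)$, which has probability at most $m_{j+1}/m_j$. An observation has label $(l,j)$ and violates the inequality in (iv) with probability at most $C\pi_lm_j\tau_j$. The probability that such an observation precedes the first label $(l,j+1)$ is at most $C\tau_jm_j/m_{j+1}$. Both bounds are summable by (3.2). $\square$

Let $\kappa_l=\kappa_l(n)$ be the largest $j$ with $I_{l,j}\ne\varnothing$. It tends to infinity almost surely. Part (iii) at $j=\kappa_l+1$ and (3.2) give, for all large $n$,

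$$nm_{\kappa_l}\le e^{C\kappa_l^6},\qquad\kappa_l\ge c(\log n)^{1/7}.\tag{3.5}$$

We next choose an index $J_n$ above which the layers do not interact. In case (a), let $J_n=J\ge J_0$ be a sufficiently large constant, depending on the sample path. In case (b), put

$$\lambda_n=\log\log n,\qquad J_n=\lceil(\log\lambda_n)^{1/9}\rceil,$$

and let $R_n$ be the radius at which $\gamma=n^{-4}$. Then $R_n\sim(\log\lambda_n)^{1/10}=o(J_n)$. In both cases, $J_0\le J_n<\kappa_l$ for all large $n$. Fix $r_0\in(0,1]$ no larger than one third of the minimum distance between true atoms.

**Lemma 3.2.** *Almost surely, for all large $n$, all $k\ge J_n$, all $l$ and all $i\le n$:*

*(i) If $i\notin I_{l,k}$, then $f_k(X_i-\mu_l-a)=0$ whenever $|a|\le r_0$.*

*(ii) If $i\in I_{l,k}$, then $p_0(X_i)=\pi_lf_k(X_i-\mu_l)+O(\tau_kh_k)\le2h_k$.*

*Proof.* The gaps between the points $k^2e_1$ tend to infinity, while the diameters of the sets $U_k$ tend to zero. For large $k$, the closed $r_0$-neighborhood of $\mu_l+U_k$ therefore misses every $\mu_{l'}+U_{k'}$ with $(l',k')\ne(l,k)$. Together with $f_0\le C\gamma$, this proves (ii).

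For (i), it remains to consider observations drawn from $f_0$. In case (a) they lie in a fixed compact set. In case (b),

$$\int_{|x|>R_n}f_0\le Cn^{-3}\int\gamma^{1/4}.$$

By a union bound and Borel–Cantelli, all such observations with $i\le n$ eventually lie within distance $R_n=o(J_n)$ of $\operatorname{supp}(G_0)$. $\square$

### 3.3 The Gradient Near the True Atoms

Fix $l$ and abbreviate $\kappa=\kappa_l$. For $i\in I_{l,\kappa}$, write $X_i-\mu_l=z_i+w_\kappa y_i$ with $z_i\in Z_\kappa$ and $|y_i|<1$. The lattice spacing ensures that

$$f_\kappa(X_i-\mu_l-a)=h_\kappa b_\kappa(y_i-a/w_\kappa),\qquad|a|\le2w_\kappa.$$

Define

$$\Theta_l=\big\{\mu_l+a:\ |a|\le2w_\kappa,\ \ b_\kappa(y_i-a/w_\kappa)\ge1-1/\kappa\ \text{ for all }i\in I_{l,\kappa}\big\}.$$

This is an intersection of closed balls, and it contains $\mu_l$ by Lemma 3.1(iv). Let $\widetilde G$ maximize $L_n$ among probability measures on $\bigcup_l\Theta_l$. Write $\widetilde p=p_{\widetilde G}$, $D=D_{\widetilde G}$ and $\widetilde\pi_l=\widetilde G(\Theta_l)$.

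**Proposition 3.3.** *Almost surely, $\widetilde\pi\to\pi$, and for all large $n$,*

$$\Big|\widetilde p(X_i)-\sum_l\widetilde\pi_lf(X_i-\mu_l)\Big|\le C(\log n)^{-1/7}p_0(X_i),\qquad i\le n.\tag{3.6}$$

*Moreover, for all large $n$ and each $l$, we have $D\le n$ on $\{|\theta-\mu_l|\le2w_{J_n}\}$. Equality holds there at exactly one point $\widetilde\theta_l$, which lies in $\Theta_l$.*

*Proof.* Lemma 2.2 gives $\widetilde\pi\to\pi$. We claim that

$$|f(X_i-\theta)-f(X_i-\mu_l)|\le Cp_0(X_i)/\kappa,\qquad\theta\in\Theta_l,\ i\le n.\tag{3.7}$$

By Lemma 3.1(i) and (3.5), the part $f_{<\kappa}$ changes by at most $2nm_\kappa\tau_\kappa^2p_0(X_i)\le p_0(X_i)/\kappa$. By Lemma 3.2(i), the layers above $\kappa$ contribute nothing, and layer $\kappa$ contributes only if $i\in I_{l,\kappa}$. For such $i$, it changes by at most $h_\kappa/\kappa$, while $p_0(X_i)\ge\pi_lh_\kappa/2$. This proves (3.7), and integration gives (3.6).

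It follows that $\widetilde p(X_i)/p_0(X_i)\to1$ uniformly in $i\le n$. We may thus assume that these ratios lie in $[1/2,2]$.

Let $J_n\le j\le\kappa$ and $|a|\le2w_j$. Split $D(\mu_l+a)-D(\mu_l)$ into the contribution of $f_{<j}$ and the contributions of the layers $k\ge j$. Lemma 3.1(i) bounds the former by $4nm_j\tau_j^2$. In each of the latter, only $i\in I_{l,k}$ contributes, and we write

$$f_k(X_i-\mu_l-a)-f_k(X_i-\mu_l)=\{h_k-f_k(X_i-\mu_l)\}-\{h_k-f_k(X_i-\mu_l-a)\}.$$

Use Lemma 3.1(ii) for the first term and $\widetilde p(X_i)\le4h_k$ for the second. This gives

$$D(\mu_l+a)-D(\mu_l)\le6nm_j\tau_j^{1/2}-\frac14\sum_{k\ge j}\sum_{i\in I_{l,k}}\Big(1-\frac{f_k(X_i-\mu_l-a)}{h_k}\Big).\tag{3.8}$$

Every term of the double sum is nonnegative.

Suppose first that $j<\kappa$ and $2w_{j+1}<|a|\le2w_j$. The shift moves each observation in $I_{l,j+1}$ out of its bump. It cannot reach another bump of that layer, since the spacing is $10w_j$. The set $I_{l,j+1}$ is nonempty by Lemma 3.1(iv), so the double sum is at least

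$$|I_{l,j+1}|\ge\frac{nm_{j+1}}{2(j+1)^2}\ge nm_je^{-Cj^6}.$$

As $\tau_j^{1/2}=e^{-j^7/2}$, the right side of (3.8) is negative.

Suppose next that $|a|\le2w_\kappa$ and $\mu_l+a\notin\Theta_l$. With $j=\kappa$, the double sum exceeds $1/\kappa$. The right side of (3.8) is again negative, by (3.5). Thus $D(\theta)<D(\mu_l)\le n$ whenever $|\theta-\mu_l|\le2w_{J_n}$ and $\theta\notin\Theta_l$.

Finally, $I_{l,\kappa}$ is nonempty. On $\Theta_l$, the bounds (3.1), (3.5) and Lemma 3.1(i) therefore give

$$w_\kappa^2\nabla^2D\preceq\big(2nm_\kappa\tau_\kappa^2-\tau_\kappa/4\big)\mathrm{Id}\prec0.$$

So $D$ has a unique maximizer on the convex set $\Theta_l$. Its value there is $n$, because $\widetilde\pi_l>0$. $\square$

### 3.4 The Gradient Away From the True Atoms

Away from the true atoms, $D(\theta)/n$ is approximately bounded by the mass that $f(\cdot-\theta)$ places on the region visited by the sample. We show that a shifted kernel always places enough mass outside that region.

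**Proposition 3.4.** *We have $D(\theta)<n$ for all $\theta$ with $\min_l|\theta-\mu_l|>2w_{J_n}$. This holds almost surely for all large $n$ in case (a), and with probability tending to one in case (b).*

*Proof.* Put $\nu_n=n^{-1}\sum_{i\le n}\delta_{X_i}/p_0(X_i)$. The mean of this random measure is Lebesgue measure on $\{p_0>0\}$, and

$$\frac{D(\theta)}n\le\max_{i\le n}\frac{p_0(X_i)}{\widetilde p(X_i)}\cdot\int f(x-\theta)\,d\nu_n(x).\tag{3.9}$$

*Case (a).* The first factor in (3.9) tends to one almost surely. The set $\{p_0>0\}$ has finite volume, so $\|f\|_\infty/p_0$ is an integrable envelope. Apply the uniform strong law with $\theta$ in the one-point compactification of $\mathbb R^d$. The second factor converges uniformly to

$$\Psi(\theta)=\int_{\{p_0>0\}}f(x-\theta)\,dx,$$

which is continuous and vanishes at infinity. If $\theta\notin\operatorname{supp}(G_0)$, then $\theta+U_j$ misses $\{p_0>0\}$ for large $j$, so $\Psi(\theta)<1$. Hence the supremum of $\Psi$ on $\{\min_l|\theta-\mu_l|\ge2w_J\}$ is less than one.

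*Case (b).* The margin now shrinks with $n$, so we need rates for both factors.

Write $p^{\pi'}=\sum_l\pi'_lf(\cdot-\mu_l)$. By (2.1) and (3.6), the empirical mean of $p_0/p^{\widetilde\pi}$ is at most $1+C(\log n)^{-1/7}$. For $\pi'$ near $\pi$, the functions $p_0/p^{\pi'}$ are uniformly bounded and uniformly Lipschitz in $\pi'$. Their empirical means are therefore uniformly within $O_{\mathbb P}(n^{-1/2})$ of their expectations [vdV98, Example 19.7]. Distinct translates of $f$ are linearly independent, so

$$c|\widetilde\pi-\pi|^2\le\|p_0-p^{\widetilde\pi}\|_1^2\le\int\frac{p_0^2}{p^{\widetilde\pi}}-1=O_{\mathbb P}\big((\log n)^{-1/7}\big).$$

By (3.6), the first factor in (3.9) is $1+O_{\mathbb P}((\log n)^{-1/14})$.

Let $\Omega_n=\{p_0\ge n^{-1/2}\}$. We next show that, with probability tending to one,

$$\int f(x-\theta)\,d\nu_n(x)\le\int_{\Omega_n}f(x-\theta)\,dx+\lambda_n^{-1/2}\qquad\text{for all }\theta.\tag{3.10}$$

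Since $\int p_0^{1/4}<\infty$, the probability that some observation falls in $\{p_0<n^{-2}\}$ is $O(n^{-1/2})$.

Consider $\Sigma_n=\{n^{-2}\le p_0<n^{-1/2}\}$, and put $U=\bigcup_{l,j}(\mu_l+U_j)$. Off $U$ we have $p_0(x)\asymp\max_l\gamma(x-\mu_l)$. Thus $\Sigma_n\setminus U$ lies in $K$ spherical shells whose radii $r$ satisfy $\exp(r^{10})=\lambda_n+O(1)$. Their total volume is at most $\lambda_n^{-1+o(1)}$.

Inside $U$, the layers with $j>\log\lambda_n$ have total volume $O(1/\lambda_n)$. For the other layers, $h_j=n^{-o(1)}$. A point of $\Sigma_n$ in one of their bumps must then have $\sigma((1-|u|^2)/\tau_j)\le n^{-1/3}$, which forces $1-|u|^2\le3/\log n$. Such points occupy volume $O(1/\log n)$. Altogether $|\Sigma_n|\le\lambda_n^{-1+o(1)}$, and Markov's inequality gives $\nu_n(\Sigma_n)=o_{\mathbb P}(\lambda_n^{-1/2})$.

The set $\Omega_n$ lies in a ball of radius $C\sqrt{\log n}$. Cover it by $n^{1/8+o(1)}$ disjoint cubes $Q$ of side $n^{-1/(8d)}$. Each $\nu_n(Q\cap\Omega_n)$ has variance at most $n^{-1/2}$, so

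$$\mathbb E\sum_Q\big|\nu_n(Q\cap\Omega_n)-|Q\cap\Omega_n|\big|\le n^{-1/8+o(1)}.$$

Every translate of $f$ oscillates by at most $e^{-\sqrt{\log n}}$ on each cube. Indeed, $f_0$ and the layers with $j\le(\log n)^{1/9}$ have Lipschitz constant $n^{o(1)}$, while the other layers have height at most $\exp\{-(\log n)^{5/9}\}$. Hence $\int_{\Omega_n}f(x-\theta)\,\{d\nu_n(x)-dx\}=o_{\mathbb P}(1/\log n)$, uniformly in $\theta$. This proves (3.10).

It remains to show that, uniformly over $\theta$ with $\min_l|\theta-\mu_l|>2w_{J_n}$,

$$\int_{\Omega_n^c}f(x-\theta)\,dx\ge\lambda_n^{-o(1)}.\tag{3.11}$$

For large $n$ we have $\Omega_n\subset B(0,2R_n)\cup U$. If $|\theta|\ge3R_n$, then $B(\theta,1)$ meets $\Omega_n$ in volume at most $|U\setminus B(0,2R_n)|=o(1)$. Since $f>0$, the integral in (3.11) is then bounded below by a positive constant.

If $|\theta|<3R_n$, take $j=J_n$. As $R_n=o(j)$, the set $\theta+U_j$ misses $B(0,2R_n)$ and every $\mu_l+U_k$ with $k\ne j$. It meets $\mu_l+U_j$ for at most one $l$. Take that $l$, or any $l$ if there is none, and put $a=\theta-\mu_l$. Choose $z\in Z_j$ maximizing $z\cdot a$. For every $z'\in Z_j$,

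$$|z+a-z'|\ge(z+a-z')\cdot a/|a|\ge|a|>2w_j.$$

The whole bump centered at $\theta+z$ therefore lies outside $\Omega_n$. Its mass is at least

$$ch_jw_j^d\ge\exp\{-C(\log\lambda_n)^{8/9}\}=\lambda_n^{-o(1)}.$$

This proves (3.11). The margin in (3.11) dominates the errors in both factors of (3.9), which completes the proof. $\square$

*Proof of Theorem 1.1.* Let $G_0$ be finite, and suppose that the conclusions of Propositions 3.3 and 3.4 hold. Then $D\le n$ on $\mathbb R^d$, with equality exactly at $\widetilde\theta_1,\dots,\widetilde\theta_K$. By Lemma 2.1, $\widetilde G=\sum_l\widetilde\pi_l\delta_{\widetilde\theta_l}$ is an NPMLE. Every other NPMLE is supported on the same points and has the same fitted values.

Choose $i_l\in I_{l,\kappa_l}$ for each $l$. By Lemma 3.2(ii) and (3.7), the matrix with entries $f(X_{i_l}-\widetilde\theta_{l'})/h_{\kappa_l}$ tends to the identity. The fitted values therefore determine the weights, and the NPMLE is unique. All $K$ weights are positive because $\widetilde\pi\to\pi$.

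For arbitrary $G_0$, Lemma 2.2 shows that almost surely every sequence of NPMLEs converges weakly to $G_0$. A weak limit of measures with at most $k$ support points has at most $k$ support points. Hence $S_n\to\infty$ when $G_0$ has infinite support. $\square$

## 4 Extra Atoms Under Finite Fisher Information

This section proves Theorems 1.2 and 1.3. Proposition 4.1 bounds the likelihood of a $K$-atomic NPMLE in terms of a finite-dimensional score. Proposition 4.4 shows that splitting the true atoms can give an arbitrarily large likelihood while this score stays bounded.

Throughout, $d=1$, $G_0=\sum_{l=1}^K\pi_l\delta_{\mu_l}$, and $g=\sqrt f$ has derivative in $L^2$. Then $f'=2gg'$ is integrable and vanishes almost everywhere on $\{f=0\}$. Define

$$s=\Big(\frac{f(\cdot-\mu_l)}{p_0},\ \frac{f'(\cdot-\mu_l)}{p_0}\Big)_{l\le K},\qquad\Delta_n=\mathbb G_ns.$$

The $2K$ coordinates of $s$ belong to $L^2(P_0)$. They are linearly independent, as one sees by taking Fourier transforms and using that the functions $\xi^re^{-i\mu_l\xi}$, $r\ge0$, are linearly independent on every interval.

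### 4.1 Upper Bound at the True Order

The following bound is the usual quadratic approximation. We include a proof because only one weak derivative is available.

**Proposition 4.1.** *There is $C_1<\infty$ such that*

$$\mathbb P\Big\{S_n\le K\ \text{ and }\ \sup_GL_n(G)>C_1|\Delta_n|^2+1\Big\}\to0.$$

*Proof.* For $t=(\alpha,\theta)\in\mathbb R^{2K}$, put $p_t=\sum_l\alpha_l^2f(\cdot-\theta_l)$. This is a density when $|\alpha|=1$. Let $t_0$ be the parameter with $\alpha_l=\sqrt{\pi_l}$ and $\theta_l=\mu_l$. By Lemma 2.2, it suffices to bound the log-likelihood ratio of $p_t$ for $|\alpha|=1$ and $|t-t_0|\le\delta_0$, where $\delta_0\le1/2$ is any fixed positive number.

Let $M\in L^2$ be the Hardy–Littlewood maximal function of $g'$, so that $|g(x-a)-g(x)|\le2|a|M(x)$. The number $\sqrt{p_t(x)}$ is the Euclidean norm of $(\alpha_lg(x-\theta_l))_l$. For $t,t'$ within distance one of $t_0$, it follows that

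$$\big|\sqrt{p_{t'}(x)}-\sqrt{p_t(x)}\big|\le C|t'-t|\sum_l(g+M)(x-\theta_l).\tag{4.1}$$

For $P_0$-almost every $x$, the map $t\mapsto\sqrt{p_t(x)}$ is differentiable at $t_0$. Hence, for a fixed invertible diagonal matrix $A$,

$$\sqrt{p_t/p_0}-1=(t-t_0)\cdot As+r_t,\qquad r_t(x)=o(|t-t_0|).$$

By (4.1) and dominated convergence, the class $\{r_t:|t-t_0|\le\delta\}$ has an envelope $F_\delta$ with $L^2(P_0)$-norm $o(\delta)$. By (4.1) again, its bracketing numbers in $L^2(P_0)$ satisfy $N_{[]}(\eta)\le(1+C\delta/\eta)^{2K}$. The bracketing maximal inequality [vdV98, Corollary 19.35] gives, for all $n$ and $\delta\le1$,

$$\mathbb E\sup_{|t-t_0|\le\delta}|\mathbb G_nr_t|\le C\int_0^{\|F_\delta\|_{L^2(P_0)}}\sqrt{1+\log N_{[]}(\eta)}\,d\eta\le\delta\,\omega(\delta),$$

where $\omega$ is bounded and $\omega(\delta)\to0$ as $\delta\to0$.

Linear independence of the coordinates of $s$ gives $\|\sqrt{p_t}-\sqrt{p_0}\|_2^2\ge2c|t-t_0|^2$ if $\delta_0$ is small. Put $u=\sqrt n|t-t_0|$. The inequality $\log y\le2(\sqrt y-1)$ yields

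$$
\begin{aligned}
\sum_{i\le n}\log\frac{p_t(X_i)}{p_0(X_i)}
&\le2\sqrt n\,\mathbb G_n\sqrt{p_t/p_0}-n\|\sqrt{p_t}-\sqrt{p_0}\|_2^2\\
&\le\big(Cu|\Delta_n|-cu^2\big)+\big(2\sqrt n\,\mathbb G_nr_t-cu^2\big).
\end{aligned}
$$

The first term is at most $C_1|\Delta_n|^2$. For the second, apply Markov's inequality on $\{u\le1\}$ and on each shell $\{2^{k-1}<u\le2^k\}$. The probability that it exceeds one for some $t$ is at most

$$C\sum_{k\ge0:\ 2^k\le\sqrt n}2^{-k}\omega(2^k/\sqrt n),$$

which tends to zero by dominated convergence. $\square$

### 4.2 Choice of the Splitting Distance

For $a>0$, let $G^a=G_0*(\tfrac14\delta_{-a}+\tfrac12\delta_0+\tfrac14\delta_a)$, and define

$$q_a=p_{G^a},\qquad v_a=\sqrt{q_a}-\sqrt{p_0},$$

$$H(a)=\int v_a^2,\qquad H_\varepsilon(a)=\int v_a^2\,\mathbf 1_{\{|v_a|>\varepsilon\sqrt{p_0}\}}.$$

The function $H$ is continuous, and $H(a)=O(a^2)$ by (4.1). It is positive because $\widehat q_a(\xi)-\widehat p_0(\xi)=-\sin^2(a\xi/2)\,\widehat p_0(\xi)$.

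The difficulty is that $H(a)$ might come only from places where splitting lowers the density, and from places that the sample never visits. We exclude this using an inequality for sequences. It expresses the fact that a nonnegative, nearly concave sequence cannot change appreciably unless it drops abruptly nearby.

**Lemma 4.2.** *For a nonnegative sequence $(u_k)_{k\in\mathbb Z}$, put*

$$\bar u_{k,r}=\tfrac14(u_{k-r}+2u_k+u_{k+r}),\qquad v_{k,r}=\sqrt{\bar u_{k,r}}-\sqrt{u_k}.$$

*For each $\varepsilon\in(0,1/2)$ there are an integer $L$ and a constant $C_2$ with the following property. For every integer $N\ge1$ there is $\eta>0$ such that every nonnegative sequence satisfies*

$$v_{0,N}^2\,\mathbf 1_{\{|v_{0,N}|>\varepsilon\sqrt{u_0}\}}\le\sum_{|k|\le LN}\Big\{C_2v_{k,1}^2+\frac{u_k}\eta\sum_{r=1}^N\mathbf 1_{\{\bar u_{k,r}\ge(1+\eta)u_k\}}\Big\}.$$

*Proof.* Take $L=\lceil1+4/\varepsilon\rceil$, $B=3^{L+1}$, $C_2=16B$ and $\eta=\varepsilon/\{16B(L+1)N^2\}$.

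Assume that the left side is positive, and scale the sequence so that $\max\{u_{-N},u_0,u_N\}=1$. The left side is then at most one, so it suffices to show that the right side is at least one. The smallest of these three entries is below $1-\varepsilon$. Otherwise $\bar u_{0,N}/u_0\in[1-\varepsilon,(1-\varepsilon)^{-1}]$, which gives $|v_{0,N}|\le\varepsilon\sqrt{u_0}$. After a reflection, there are thus $k_0<k_1$ in $\{-N,0,N\}$ with $u_{k_0}=1$ and $u_{k_1}<1-\varepsilon$.

If an indicator on the right equals one at an index with $u_k\ge\eta$, we are done. We may therefore assume that

$$u_{k-r}+u_{k+r}\le(2+4\eta)u_k\le3u_k\quad\text{whenever }|k|\le LN,\ u_k\ge\eta,\ r\le N.\tag{4.2}$$

Let $k_2\le LN$ be the largest index such that $u_k\ge\eta$ throughout $[k_0,k_2]$. Chaining (4.2) in at most $L+1$ steps gives $1/B\le u_k\le B$ on this interval.

If $k_2<LN$, then $u_{k_2+1}<1/(16B)$ and $\bar u_{k_2+1,1}\ge1/(4B)$. Hence $C_2v_{k_2+1,1}^2\ge1$, as required.

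If $k_2=LN$, then (4.2) bounds every second difference on $[k_0,LN]$ above by $4\eta B$. Some increment between $k_0$ and $k_1$ is at most $-\varepsilon/(2N)$. All later increments up to $LN$ are at most

$$-\frac{\varepsilon}{2N}+4\eta B(L+1)N=-\frac{\varepsilon}{4N}.$$

This gives $u_{LN}<1-(L-1)\varepsilon/4\le0$, which is impossible. $\square$

We apply the inequality at distances chosen as Pólya peaks of $H$, a classical device for functions of irregular growth.

**Lemma 4.3.** *There is a sequence $a_k\to0$ for which one of the following holds.*

*(I) For every $\varepsilon>0$, $H_\varepsilon(a_k)=o(H(a_k))$.*

*(II) For some $\eta>0$ and all $k$, $P_0\{q_{a_k}\ge(1+\eta)p_0\}\ge\eta H(a_k)$.*

*Proof.* Let $a_k$ maximize $H(a)/a^{3/2}$ on $(0,1/k]$. A maximizer exists because $H(a)=O(a^2)$. Then

$$H(a)\le(a/a_k)^{3/2}H(a_k),\qquad0<a\le a_k.\tag{4.3}$$

If (I) fails, there is $\varepsilon\in(0,1/2)$ with $H_\varepsilon(a_k)\ge\varepsilon H(a_k)$ along a subsequence. Apply Lemma 4.2 to the values of $p_0$ on the progression $x+(a_k/N)\mathbb Z$, and integrate over $x$. By (4.3),

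$$\varepsilon H(a_k)\le(2LN+1)\Big\{C_2N^{-3/2}H(a_k)+\frac1\eta\sum_{r=1}^NP_0\{q_{ra_k/N}\ge(1+\eta)p_0\}\Big\}.$$

Fix $N$ so large that $(2LN+1)C_2N^{-3/2}\le\varepsilon/2$. For some $r=r_k\le N$, the corresponding probability is at least $cH(a_k)$, which is at least $cH(r_ka_k/N)$ by (4.3). Replacing $a_k$ by $r_ka_k/N$ and decreasing $\eta$ gives (II). $\square$

### 4.3 Likelihood Gain From Splitting

Under alternative (I), the gain comes from a Gaussian fluctuation that the score does not determine. Under alternative (II), it comes from finitely many rare observations that barely affect the score.

**Proposition 4.4.** *Let $a_k$ be as in Lemma 4.3, and put $n=n_k=\lceil1/H(a_k)\rceil$. There is $T<\infty$ such that, for every $\Lambda<\infty$,*

$$\limsup_{k\to\infty}\mathbb P\{|\Delta_n|\le T,\ L_n(G^{a_k})\ge\Lambda\}>0.$$

*Proof.* Write $a=a_k$, and put $V=v_a/\sqrt{p_0}$ on $\{p_0>0\}$. Then $L_n(G^a)=2\sum_i\log\{1+V(X_i)\}$, and

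$$V\ge-\tfrac12,\qquad P_0V=-H(a)/2,\qquad P_0V^2\le H(a),\qquad nH(a)\to1.\tag{4.4}$$

*Alternative (I).* Here $nP_0V^2\to1$, and the array $V(X_i)$ satisfies the Lindeberg condition. Thus $\max_i|V(X_i)|\to0$ and $\sum_iV(X_i)^2\to1$ in probability. With $W_n=\sqrt n\,\mathbb G_nV$, Taylor expansion gives

$$L_n(G^a)=2W_n-2+o_{\mathbb P}(1).$$

Pass to a subsequence along which the covariance matrix of $(\Delta_n,W_n)$ converges. The pair then converges in law to a centered Gaussian vector $(\Delta,W)$ with $\operatorname{Var}W=1$. If $W$ is not a linear function of $\Delta$, the event $\{|\Delta|<1,\ 2W-2>\Lambda\}$ has positive probability for every $\Lambda$. The proposition follows with $T=1$.

Suppose instead that $W=b\cdot\Delta$. Then $\sqrt nV\to b\cdot(s-P_0s)$ in $L^2(P_0)$. Constants lie in the span of the coordinates of $s$, so the limit is $u/p_0$ for some nonzero function

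$$u=\sum_l\{\alpha_lf(\cdot-\mu_l)+\beta_lf'(\cdot-\mu_l)\}.$$

By (I), $n\int_{\{p_0=0\}}v_a^2\to0$. Consequently

$$\sqrt n(q_a-p_0)=\sqrt n\,v_a(2\sqrt{p_0}+v_a)\to2u\quad\text{in }L^1.$$

Take Fourier transforms and divide by $\widehat f$. For $\xi$ near zero,

$$-\sqrt n\sin^2(a\xi/2)\sum_l\pi_le^{-i\mu_l\xi}\to2\sum_l(\alpha_l+i\beta_l\xi)e^{-i\mu_l\xi}.$$

Since $a\to0$, evaluation at one small $\xi\ne0$ shows that $\sqrt n\,a^2$ has a finite limit. The left side therefore converges to a multiple of $\xi^2\sum_l\pi_le^{-i\mu_l\xi}$. Linear independence forces $\alpha_l=\beta_l=0$ for all $l$, contradicting $u\ne0$.

*Alternative (II).* Choose $B\subset\{q_a\ge(1+\eta)p_0\}$ with $P_0(B)=\eta H(a)$, so that $nP_0(B)\to\eta$. Fix an integer $m$. Let $\mathbb Q$ be the law of independent observations of which the first $n-m$ have law $P_0$ and the last $m$ have law $P_0(\cdot\mid B)$. Every permutation-invariant event $E$ satisfies

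$$\mathbb P(E)\ge\binom nmP_0(B)^m\,\mathbb Q\{E,\ X_1,\dots,X_{n-m}\notin B\}.\tag{4.5}$$

The factor in front tends to $\eta^m/m!$.

Under $\mathbb Q$, the first $n-m$ observations avoid $B$ with probability tending to $e^{-\eta}$. Their contribution to $\Delta_n$ has second moment at most $P_0|s|^2$. Their contribution to $L_n(G^a)$ is at least $2\sum_{i\le n-m}(V-V^2)(X_i)$, which is bounded in $L^1$ by (4.4). Hence there is $T$, independent of $m$, such that the following holds with probability at least $e^{-\eta}/2$ for large $k$. These observations avoid $B$, contribute at most $T-1$ in norm to $\Delta_n$, and contribute at least $-T$ to $L_n(G^a)$.

The last $m$ observations add at least $m\log(1+\eta)$ to $L_n(G^a)$. Their contribution to $\Delta_n$ tends to zero in probability, because $P_0(B)\to0$ and so

$$\frac1n\mathbb E_{\mathbb Q}|s(X_n)|^2=\frac{P_0(|s|^2\mathbf 1_B)}{nP_0(B)}\to0.$$

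Choose $m$ with $m\log(1+\eta)\ge\Lambda+T$ and apply (4.5). $\square$

*Proof of Theorem 1.2.* Apply Proposition 4.4 with $\Lambda=C_1T^2+2$. By Proposition 4.1, the intersection of the resulting event with $\{S_n\le K\}$ has probability tending to zero. Thus $\limsup_n\mathbb P\{S_n\ge K+1\}>0$.

The event that $S_n\ge K+1$ infinitely often then has positive probability. It is invariant under finite permutations of the observations, so the Hewitt–Savage law gives it probability one. $\square$

### 4.4 The Raised Cosine Kernel

For this kernel the gradient function solves a linear differential equation with a unimodal step function on the right side. An energy identity then limits the number of its maxima.

*Proof of Theorem 1.3.* Let $\widehat G$ be an NPMLE, and put $c_i=1/p_{\widehat G}(X_i)$. Almost surely, each observation lies in one of the intervals $(\mu_l-1,\mu_l+1)$. The function $D_{\widehat G}$ vanishes outside the disjoint intervals $(\mu_l-2,\mu_l+2)$. On the $l$th of these it equals

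$$D(\theta)=\sum_{i\in I}c_if(X_i-\theta),\qquad I=\{i:|X_i-\mu_l|<1\}.$$

Let $A=\{D=n\}$. It suffices to replace $\widehat G|_A$ by at most two atoms with the same total mass and the same contribution to the fitted values.

The function $D$ is $C^1$. Outside the convex hull of $\{X_i:i\in I\}$, its derivative is nonzero wherever $D>0$. So $A$ is compact with diameter less than $2$. Away from the points $X_i\pm1$,

$$D''+\pi^2D=E,\qquad E(\theta)=\frac{\pi^2}2\sum_{i\in I}c_i\mathbf 1_{\{|X_i-\theta|<1\}}.$$

The observations in $I$ have range less than $2$. Hence all upward jumps of $E$ lie strictly to the left of all downward jumps.

Let $(\alpha,\beta)$ be a bounded component of $\mathbb R\setminus A$. At both endpoints, $D=n$ and $D'=0$. Therefore

$$0=\Big[\tfrac12(D')^2+\tfrac{\pi^2}2D^2\Big]_\alpha^\beta=\int_\alpha^\beta ED'\,d\theta=\int_{(\alpha,\beta)}(n-D)\,dE.\tag{4.6}$$

The function $E$ must jump in $(\alpha,\beta)$. Otherwise $D$ is there a constant plus a nonzero sinusoid of period $2$, and equal critical values force $\beta-\alpha\ge2$. Since $D<n$ on $(\alpha,\beta)$, (4.6) shows that this interval contains jumps of both signs. Only one such interval can exist.

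Suppose that one exists. If $A$ contained a nondegenerate interval ending at $\alpha$, then $E=\pi^2n$ just to the left of $\alpha$. There is no downward jump at $\alpha$, so just to its right we would have $D''\ge\pi^2(n-D)>0$. Together with $D'(\alpha)=0$, this contradicts $D\le n$. The same argument applies at $\beta$. Thus $A=\{\alpha,\beta\}$, and no replacement is needed.

Otherwise $A$ is empty, a point, or an interval. In the last case $E$ is constant on the interior of $A$, which therefore contains none of the points $X_i\pm1$. On $A$, the vector $(f(X_i-\theta))_i$ is then an affine function of $(\cos\pi\theta,\sin\pi\theta)$. Every point in the convex hull of a circular arc lies on a chord of that arc. Two atoms in $A$ can thus replace $\widehat G|_A$. $\square$
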